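# Stability of the smoothly clipped absolute deviation method under deletion of observations

Claude

*Autonomous unpublished manuscript*

## Summary

The smoothly clipped absolute deviation method is widely thought to select models more stably than best-subset selection. We ask how many observations can be deleted before the selected model changes, in a linear model with $n$ observations, normal errors and $d$ well-conditioned normal covariates. Suppose that $d\to\infty$, that $d\log n=o(n)$ and that the penalised criterion is uniformly convex. For some coefficient vectors, deleting more than $n/d^2$ observations, apart from logarithmic factors, changes the model chosen by generalised crossvalidation or BIC with probability tending to one. No other tuning parameter selector avoids this unless it keeps almost all or almost none of the variables. Best-subset BIC withstands $n/d^2$ deletions, again apart from logarithmic factors, for every coefficient vector. Much greater stability is possible. Among selectors that retain large coefficients and discard zero ones, the smallest worst-case probability of a change after $m$ deletions is $\min\{1,(dm/n)^{1/2}\}$ up to logarithmic factors. We attain this rate with a nonrandomised rule that searches over all subsets.

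*Some key words:* Best-subset selection; BIC; Gaussian surface area; Generalised crossvalidation; Smoothly clipped absolute deviation; Stability.

## 1. Introduction

A selected model is hard to interpret if it changes when a few observations are removed. Breiman (1996) identified instability as a weakness of best-subset selection, and Fan & Li (2001) designed the smoothly clipped absolute deviation, or SCAD, penalty so that its thresholding rule is continuous in the data.

Wang et al. (2007), who proposed BIC as a tuning parameter selector for SCAD, tested this reasoning in their Example 3. They removed the last five of 607 observations from a regression with 13 candidate terms. The best-subset model changed and the SCAD model did not. Their experiment raises a question: how many deletions can each method withstand, and how many can any sensible method withstand?

Later theory for tuning parameter selectors concentrates on consistency when all nonzero coefficients are large (Fan & Tang, 2013; Wang et al., 2013). In that setting consistency implies stability, and stability has itself been used for tuning (Sun et al., 2013) and for privacy (Thakurta & Smith, 2013). The difficulty arises when many coefficients are a few standard errors from zero, as in the example. Xu et al. (2012) and Chakraborty et al. (2026) study the stability of losses and of estimates, which does not determine the stability of a support. Meinshausen & Bühlmann (2010) stabilise selection by subsampling, and a recent preprint (arXiv:2612.31638) treats limits on the reproducibility of feature selection and the effect of bagging. The criterion closest to ours is that of Adrian et al. (2024), who obtain distribution-free guarantees under deletion by reporting a set of models. We know of no earlier bounds on the number of deletions that tuned SCAD or best-subset selection can withstand when coefficients may be small.

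We give such bounds for normal errors and well-conditioned normal covariates. Ignoring logarithmic factors, best-subset BIC withstands $n/d^2$ deletions. Tuned SCAD withstands no more, in the convex case where its estimator is continuous and with $d$ diverging more slowly than $n/\log n$. The obstacle lies in the solution path, so changing the tuning parameter selector does not remove it. We then construct a selector that withstands $n/d$ deletions, and show that its instability is minimax up to logarithmic factors.

The gain from $d^2$ to $d$ has a known geometric source. Kindler et al. (2008) found tilings of $\mathbb R^d$ with surface area of order $\sqrt d$, compared with order $d$ for cubes. Hopkins et al. (2024) related such tilings to replicable estimation in the sense of Impagliazzo et al. (2022). Those procedures rely on random numbers shared between two analyses, while the deterministic schemes of Vander Woude et al. (2022) control the number of possible outputs. Our selector uses no random numbers and controls the probability of a change at every parameter value.

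## 2. Selectors and Their Instability

Let $(x_i,y_i)$, $i=1,\dots,n$, follow the model
$$y_i=x_i'\beta+\epsilon_i,\qquad \beta\in\mathbb R^d, \tag{2.1}$$
with design matrix $X$ and response vector $Y$. The SCAD estimator $\hat\beta_\lambda$ minimises
$$\frac1{2n}\|Y-X\beta\|^2+\sum_{j=1}^dp_\lambda(|\beta_j|), \tag{2.2}$$
where $p_\lambda(0)=0$, $p_\lambda'(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ and $a>2$ is fixed. Write $\mathcal S_\lambda=\{j:\hat\beta_{\lambda j}\ne0\}$ and $\mathrm{SSE}_\lambda=\|Y-X\hat\beta_\lambda\|^2$. The two tuning criteria compared by Wang et al. (2007) are
$$\mathrm{GCV}_\lambda=\frac{\mathrm{SSE}_\lambda}{n(1-\mathrm{DF}_\lambda/n)^2},\qquad \mathrm{BIC}_\lambda=\log\frac{\mathrm{SSE}_\lambda}{n}+\mathrm{DF}_\lambda\frac{\log n}{n}. \tag{2.3}$$
Here $\mathrm{DF}_\lambda=\mathrm{tr}\{X(X'X+n\Sigma_\lambda)^{-1}X'\}$ and $\Sigma_\lambda=\mathrm{diag}\{p_\lambda'(|\hat\beta_{\lambda j}|)/|\hat\beta_{\lambda j}|\}$, both restricted to the variables in $\mathcal S_\lambda$. Best-subset BIC minimises $n\log\mathrm{SSE}_{S}+|S|\log n$ over $S\subset\{1,\dots,d\}$, where $\mathrm{SSE}_S$ is the least squares residual sum of squares. The subscript $F$ denotes the full model.

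A *selector* is any rule that assigns a subset of $\{1,\dots,d\}$ to a sample and ignores the order of the observations. Let $\hat S$ be its value on the whole sample and $\hat S^-$ its value after the last $m$ observations are deleted. A randomised selector uses the same random numbers both times. Its *instability* is
$$\pi(\beta)=\mathrm{pr}_\beta(\hat S\neq\hat S^-). \tag{2.4}$$

## 3. Theoretical Results

### 3.1. Notation and conditions

Throughout, $1\le m\le n/2$ and $2\le d\le n/4$, and $S\triangle S^*$ denotes a symmetric difference. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $m$, $d$, $\beta$, $\sigma$ or $\tau$.

*Condition 1.* The vectors $x_i\sim N(0,\Sigma)$ and the errors $\epsilon_i\sim N(0,\sigma^2)$ are mutually independent.

*Condition 2.* The eigenvalues of $\Sigma$ lie in a fixed interval $[\gamma_-,\gamma_+]\subset(0,\infty)$.

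*Condition 3.* We have $\gamma_->1/(a-1)$.

*Condition 4.* The $\beta_j$ are independent $N(0,\tau^2\sigma^2/n)$ variables, independent of the covariates and errors, with $\tau\ge1$. As $n\to\infty$, we have $d\to\infty$, $\tau^2d/n\to0$ and
$$\frac{md^2}{n\tau^2\log^2d}\to\infty. \tag{3.1}$$

Conditions 3 and 4 are used only in §3.2. Condition 3 makes (2.2) strongly convex with probability tending to one, so that the estimator is continuous in the data. For $a=3.7$ it covers $\Sigma_{jk}=\rho^{|j-k|}$ with $0\le\rho\le0.45$. The prior in Condition 4 is a device for finding unfavourable coefficient vectors, with entries about $\tau$ standard errors from zero. If a change has probability tending to one under the prior, then $\sup_\beta\pi(\beta)\to1$.

### 3.2. Instability of the SCAD path

Our first lemma says that, over a wide range of $\lambda$, the retained observations cannot predict even one model on the full-data path.

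**Lemma 1.** *Assume Conditions 1–4. For each $M>0$ there is an $A>0$ such that, for any selector,*
$$\mathrm{pr}\left(\mathcal S_\lambda=\hat S^-\text{ for some }\lambda\text{ with }\frac{A\tau\log d}{d}\le\frac{\sqrt n\,\lambda}{\sigma}\le M\tau\right)\to0 .$$

The Appendix contains all the proofs. At each $\lambda$, many variables are close to entering or leaving the model, and the deleted observations decide on which side they fall. A given model is then so unlikely that a union bound covers the whole range of $\lambda$. Outside this range the model is nearly full or nearly empty, which gives the following theorem.

**Theorem 1.** *Under Conditions 1–4, for any selector and any fixed $\alpha\in(0,1/2)$,*
$$\mathrm{pr}\{\alpha d\le|\hat S^-|\le(1-\alpha)d\ \text{ and }\ \mathcal S_\lambda=\hat S^-\text{ for some }\lambda\ge0\}\to0 .$$

Thus a model of intermediate size found after the deletion cannot be reproduced from the whole sample, even by choosing $\lambda$ for that purpose. The same proof applies to the Lasso, for which Condition 3 is not needed.

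We next check that the criteria in (2.3) choose $\lambda$ in the range of Lemma 1. Let $\kappa=2$ for generalised crossvalidation and $\kappa=\log n$ for BIC. Let $\hat\lambda$ minimise the criterion over $[0,\lambda_{\max}]$, where $\lambda_{\max}\ge\tau\sigma/\sqrt n$.

**Lemma 2.** *Assume Conditions 1–4 with $\tau^2=K\kappa$, where $K$ is a sufficiently large constant. There is an $M$ such that, for every fixed $A$,*
$$\mathrm{pr}\{A\tau\log(d)/d\le\sqrt n\,\hat\lambda/\sigma\le M\tau\}\to1 .$$
*This remains true if $\mathrm{DF}_\lambda$ is replaced by $|\mathcal S_\lambda|$.*

Lemmas 1 and 2 give the next result at once.

**Theorem 2.** *Assume Conditions 1–3, $d\to\infty$, $\kappa d/n\to0$ and $\lambda_{\max}\ge\sigma(K\kappa/n)^{1/2}$. If $md^2/(n\kappa\log^2d)\to\infty$, then SCAD tuned by the corresponding criterion in (2.3) has $\sup_\beta\pi(\beta)\to1$.*

### 3.3. Stability of best-subset selection

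The best-subset estimator is discontinuous, but its model can change only if the criterion is nearly tied. The following lemma bounds the chance of a near tie without a sum over the $2^d$ models. It adapts the isolation argument of Mulmuley et al. (1987) and Beier & Vöcking (2006) to a quadratic criterion, with a tolerance that grows with the distance between models.

**Lemma 3.** *Let $u\sim N(\mu,G)$, where the eigenvalues of $G$ lie in a fixed compact subset of $(0,\infty)$. For $\kappa>0$, let $S^*$ minimise $Q(S)=\kappa|S|-u_S'G_{SS}^{-1}u_S$. If $0<\rho\le\kappa/(4d)$, then*
$$\mathrm{pr}\{Q(S)-Q(S^*)\le\rho\,|S\triangle S^*|\text{ for some }S\ne S^*\}\le C\rho\,\kappa^{-1/2}d\log d .$$

**Theorem 3.** *Under Conditions 1 and 2, best-subset BIC satisfies*
$$\sup_\beta\pi(\beta)\le C\,d\,(m/n)^{1/2}\log^2n .$$

Best-subset BIC is therefore uniformly stable when $m=o\{n/(d^2\log^4n)\}$. In the setting of Theorem 2, SCAD tuned by BIC is unstable once $m$ is of larger order than $n\log^3(n)/d^2$. Any worst-case advantage of SCAD, measured by the number of deletions withstood, is at most a power of $\log n$.

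## 4. A Selector with Nearly Minimax Instability

### 4.1. Construction

A rule that ignores the data is perfectly stable, so some accuracy must be required. We call a selector *$R$-reliable* if, for every $\beta$ and $j$,
$$\mathrm{pr}_\beta(j\in\hat S)\le\tfrac14\ \text{ when }\beta_j=0,\qquad \mathrm{pr}_\beta(j\in\hat S)\ge\tfrac34\ \text{ when }|\beta_j|\ge R\sigma/\sqrt n .$$

This leaves freedom in the treatment of borderline variables. We use it to favour models that are far apart, so that changes are rare but involve many borderline variables at once. A *subcube of dimension $k$* is the family of all subsets that agree with a given subset outside $k$ specified indices. Put $k_h=\lceil5h\log_2d\rceil$.

**Lemma 4.** *If $h$ is a positive integer with $k_h\le d$, there is a family $\mathcal N_h$ of subsets of $\{1,\dots,d\}$ that meets every subcube of dimension $k_h$ and whose distinct members satisfy $|S\triangle S^*|\ge h$.*

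Fix such families. Let $h(S)$ be the largest $h\in\{2,4,8,\dots\}$ with $k_h\le d$ and $S\in\mathcal N_h$, and let $h(S)=1$ if there is none. Put $\Lambda=16\log_2d$ and $L=K_1(\log n)^{1/2}$, where $K_1$ is a large constant depending only on $\gamma_-$ and $\gamma_+$. For $z\in\mathbb R^d$, let $f(z)$ maximise
$$W_S(z)=\sum_{j\in S}\sinh\{L(|z_j|-L)\}+\Lambda h(S) \tag{4.1}$$
over $S$, with ties broken in a fixed order. Without the last term, $f$ would threshold each coordinate at $L$.

Let $\hat\beta$ and $\hat\sigma^2$ be the full-model least squares estimator and unbiased variance estimator, and put $\tilde\sigma=\exp\lceil\log\hat\sigma\rceil$. We select
$$\hat S=f(\sqrt n\,\hat\beta/\tilde\sigma). \tag{4.2}$$
After a deletion, $\hat\beta$ and $\tilde\sigma$ are recomputed, while the nominal sample size $n$ in (4.1) and (4.2) is kept.

**Lemma 5.** *Let $\Gamma$ be the set of $z$ at which (4.1) has more than one maximiser. Let $q$ be the $N(\mu,V)$ density, where the eigenvalues of $V$ lie in a fixed compact subset of $(0,\infty)$. If $K_1$ is large enough, then for every $\mu$*
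$$\int_\Gamma q\,d\mathcal A\le C\sqrt d\,\log n,$$
*where $\mathcal A$ is surface measure.*

For coordinatewise thresholding this integral can be of order $d$. The reduction to $\sqrt d$ yields the following theorem.

**Theorem 4.** *Assume Conditions 1 and 2. For every $\beta$, with probability at least $1-C/n$, the selector (4.2) excludes all $j$ with $\beta_j=0$ and includes all $j$ with $|\beta_j|\ge10L\sigma/\sqrt n$, both before and after the deletion. Moreover,*
$$\sup_\beta\pi(\beta)\le C\,(dm/n)^{1/2}\log n .$$

For example, let $d\asymp n^{\xi}$ with $1/2<\xi<1$, and assume Conditions 1–3. For some $\beta$, removing a single observation changes the SCAD model of Theorem 2 with probability tending to one. For every $\beta$, it changes (4.2) with probability tending to zero.

### 4.2. A lower bound

The last theorem applies to all selectors, including randomised ones and ones that use the true $\sigma$ and $\Sigma$. Its proof borrows the score argument behind lower bounds in differential privacy (Bun et al., 2014; Cai et al., 2021).

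**Theorem 5.** *Under Conditions 1 and 2, if $n$ is sufficiently large and $1\le R\le n$, every $R$-reliable selector has*
$$\sup_\beta\pi(\beta)\ge\frac{c}{\log n}\min\left\{\frac{(dm/n)^{1/2}}{R},\ \frac1{R^2}\right\}.$$

Take $R=10L$ and put $\pi_n=\min\{1,(dm/n)^{1/2}\}$. By Theorems 4 and 5, for large $n$ the minimax instability of $R$-reliable selectors lies between $c\pi_n/\log^2n$ and $C\pi_n\log n$.

## 5. Discussion

Continuity of an estimator and stability of its support are different properties. Our results do not dispute that convex SCAD gives stable estimates at a fixed $\lambda$. They concern exact agreement of the selected model, the outcome recorded by Wang et al. (2007). In their example $n/d^2\approx3.6$, close to the five observations deleted. This is only suggestive, because their model is partially linear with nonnormal covariates and our constants are unspecified.

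We have not proved that tuned SCAD is stable below $n/d^2$ deletions, or that best-subset selection is unstable above that number. Nor have we treated nonconvex SCAD paths or $d>n$. The rule (4.2) searches over all subsets, and it would be useful to know whether its rate can be attained in polynomial time.

## Appendix

### Proofs

Write $\delta=(m/n)^{1/2}$ and $\ell=\log n$. Except in the proof of Theorem 4, we rescale so that $\sigma=1$, and put $\theta=\sqrt n\beta$ and $t=\sqrt n\lambda$. The singular values of an $N\times d$ standard normal matrix lie within $\sqrt d+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). We use this fact and standard normal and chi-squared tail bounds without further mention.

*Preliminaries for §3.2.* Fix $\gamma_0$ with $1/(a-1)<\gamma_0<\gamma_-$. Call a symmetric matrix $G$ admissible if its eigenvalues lie in $[\gamma_0,2\gamma_+]$. For such $G$, let $b=b(u,t)$ minimise the strongly convex function $b'Gb/2-u'b+\sum_jp_t(|b_j|)$. It is characterised by $u-Gb\in\partial p_t(b)$, where the $j$th coordinate of $\partial p_t(b)$ is $\mathrm{sign}(b_j)p_t'(|b_j|)$ if $b_j\ne0$, and is $[-t,t]$ otherwise. The scaled estimator $\hat b_t=\sqrt n\hat\beta_\lambda$ corresponds to $G=X'X/n$ and $u=X'Y/\sqrt n$.

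Define $v(u,t)=b+(u-Gb)$. Then $b=H_t(v)$, where $H_t$ is the coordinatewise SCAD thresholding rule. This rule is continuous and piecewise linear with slopes $0$, $1$ and $(a-1)/(a-2)$, and $b_j\neq0$ exactly when $|v_j|>t$. The map $u\mapsto v$ is a bijection with inverse
$$F_t(v)=v-H_t(v)+GH_t(v).$$
The map $b\mapsto Gb+\partial p_t(b)$ is strongly monotone with modulus $\gamma_0-1/(a-1)$, and each coordinate of $\partial p_t(b)$ is 2-Lipschitz in $t$. Hence
$$\|b(u,t)-b(u^*,t^*)\|+\|v(u,t)-v(u^*,t^*)\|\le C\big(\|u-u^*\|+\sqrt d\,|t-t^*|\big). \tag{A1}$$
Also $b(0,t)=v(0,t)=0$.

In the next three lemmas, $G$ is admissible, $t>0$, and $u\sim N(\mu,V)$, where $V/s^2$ has eigenvalues in $[1/M,M]$ for some $s>0$. Let $q$ be the density of $v=v(u,t)$, and define
$$\zeta=sV^{-1}(u-\mu),\qquad g_j=|\zeta_j|+|(G\zeta)_j|,$$
regarded as functions of $v$. Constants may depend on $M$.

**Lemma A1.** *Suppose that $v^*$ differs from $v$ only on an index set $T$, and that $|v_j^*-v_j|\le Ms$ and $g_j(v)\le M$ for $j\in T$. Then $q(v^*)\ge c^{|T|}q(v)$.*

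*Proof.* The density $q(v)$ is the normal density at $F_t(v)$ multiplied by $|\det\{I+(G-I)D\}|$, where $D$ is the diagonal matrix of slopes of $H_t$. By (A1), every matrix $I+(G-I)D$ and its inverse have norm at most $C$. Changing one entry of $D$ is a bounded rank-one perturbation, so it changes the absolute determinant by a factor in $[c,C]$.

Next, $F_t(v^*)-F_t(v)=\Delta_1+G\Delta_2=\Delta$, say, where $\Delta_1$ and $\Delta_2$ are supported on $T$ and have entries bounded by $Cs$. The logarithm of the normal density decreases by $\zeta'\Delta/s+\Delta'V^{-1}\Delta/2$, which is at most $C\sum_{j\in T}(g_j+1)\le C|T|$. □

**Lemma A2.** *Let $\|\mu\|\le Ms\sqrt d$, let $J$ be a fixed index set with $|J|\ge d/2$, and let $\mathcal I\subset[-Ms,Ms]$ be an interval of length $\eta$. Put $N=\#\{j\in J:v_j\in\mathcal I\}$. There is a $c>0$ such that, with $k=\lfloor cd\eta/s\rfloor$,*
$$\mathrm{pr}(N\le k,\ \|u\|\le Ms\sqrt d)\le e^{-k}.$$

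*Proof.* Call the event $E$. We may assume $1\le k\le d/8$. On $E$ we have $\sum_j(v_j^2/s^2+g_j^2)\le Cd$. For a suitable constant $M_1$, at least $d/4$ indices $j\in J$ therefore satisfy $|v_j|\le M_1s$, $g_j\le M_1$ and $v_j\notin\mathcal I$. For $T\subset J$ with $|T|=k$, let $E_T$ be the part of $E$ on which every $j\in T$ has these three properties.

If $v\in E_T$, replacing $v_T$ by any point of $\mathcal I^k$ gives a vector $v^*$ with $N\le2k$, and $q(v)\le C^kq(v^*)$ by Lemma A1. Averaging over $v_T^*$ and integrating over $v$ gives
$$\mathrm{pr}(E_T)\le(Cs/\eta)^k\,\mathrm{pr}(v_T\in\mathcal I^k,\ N\le2k).$$
Summing over $T$, we obtain $\{d/(4k)\}^k\,\mathrm{pr}(E)\le(Cs/\eta)^k\binom{2k}{k}$. Thus $\mathrm{pr}(E)\le\{Cks/(d\eta)\}^k$, which is at most $e^{-k}$ for small $c$. □

**Lemma A3.** *Fix a set $S$, an integer $k\ge0$ and $0<\eta\le\min(s,t/2)$. Let $E$ be the event that*
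$$|v_j|\ge t-\eta\ \ (j\in S),\qquad|v_j|\le t+\eta\ \ (j\notin S), \tag{A2}$$
*and that at least $k$ indices satisfy both $t+\eta<v_j<t+2\eta$ and $g_j\le M$. Then $\mathrm{pr}(E)\le e^{-ck}$.*

*Proof.* Let $P(v)$ be the set of indices with the last two properties. On $E$ it is contained in $S$. For each $T$, let $E_T=\{v\in E:T\subset P(v)\}$, and form $E_T^*$ by subtracting $3\eta$ from the coordinates in $T$. A point $v^*\in E_T^*$ determines $T$ as $\{j\in S:|v_j^*|<t-\eta\}$, so the sets $E_T^*$ are disjoint. By Lemma A1,
$$1\ge\sum_T\mathrm{pr}(E_T^*)\ge\sum_Tc^{|T|}\,\mathrm{pr}(E_T)\ge(1+c)^k\,\mathrm{pr}(E).\qquad\square$$

*Proof of Lemma 1.* Put $\eta=A\tau\log(d)/(2d)$, with $A\ge2$ to be chosen.

*Step 1: Reduction to one deleted row.* Let $r_0$ be the norm of the $m$ deleted errors. Multiply the deleted rows of $(X,Y)$ by an orthogonal matrix, depending only on these errors, that maps them to $(r_0,0,\dots,0)'$. This leaves (2.2) unchanged, and the rows of the design are still independent $N(0,\Sigma)$ vectors, independent of the errors and of $\theta$.

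Let $w$ be the row whose error is $r_0$. Let $\tilde X$ and $\tilde\epsilon$ contain the other $n-1$ rows and errors, and put
$$G=\tilde X'\tilde X/n,\qquad u(r)=G\theta+\tilde X'\tilde\epsilon/\sqrt n+rw/\sqrt n .$$
The vector $w$ is independent of $(\tilde X,\tilde\epsilon,r_0,\theta,\hat S^-)$. Let $B$ be the event that $G$ is admissible and
$$\|\tilde X'\tilde\epsilon\|\le C\sqrt{nd},\quad\|w\|\le C\sqrt d,\quad\|\theta\|\le2\tau\sqrt d,\quad2\eta\sqrt n\le r_0\le\sqrt n .$$
Since $r_0^2\sim\chi^2_m$ and $\eta=o(\delta)$ by (3.1), we have $\mathrm{pr}(B)\to1$. On $B$, the stationarity condition for (2.2) says that
$$\hat b_t=b\{u(r(t)),t\},\qquad r(t)=r_0-w'(\hat b_t-\theta)/\sqrt n .$$

*Step 2: The size of $r(t)$.* Put $\tilde b_t=b\{u(0),t\}$, which is independent of $w$. On $B$, (A1) gives $|w'(\hat b_t-\tilde b_t)|/\sqrt n\le C|r(t)|d/n$. Also $\|\tilde b_0-\theta\|\le C\tau\sqrt d$ and $\|d\tilde b_t/dt\|\le C\sqrt d$ for almost every $t$. Taking expectations over $w$ in
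$$\sup_{t\le M\tau}|w'(\tilde b_t-\theta)|\le|w'(\tilde b_0-\theta)|+\int_0^{M\tau}\Big|w'\frac{d\tilde b_t}{dt}\Big|\,dt$$
shows that the left-hand side is $O_p(\tau\sqrt d)=o_p(\sqrt n)$. Since $1/r_0=O_p(1)$, with probability tending to one $r(t)\in[r_0/2,2r_0]$ for all $t\le M\tau$.

*Step 3: A union bound.* We now treat $r$ as a second tuning parameter. On $B$, by (A1), the rectangle $[2\eta,M\tau]\times[r_0/2,2r_0]$ contains a grid of at most $Cd^3$ points, depending only on $r_0$, with the following property: moving $(t,r)$ to a suitable grid point changes $t$ and every coordinate of $v\{u(r),t\}$ by at most $\eta/2$. Outside an event of vanishing probability, the event in the lemma therefore implies (A2) with $S=\hat S^-$ at some grid point.

Fix a grid point $(t,r)$. Given everything except $w$, the vector $u(r)$ is normal with covariance $s^2\Sigma$, where $s=r/\sqrt n\ge\eta$. For this law,
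$$g_j=|(\Sigma^{-1}w)_j|+|(G\Sigma^{-1}w)_j| .$$
For a constant $M_1$, the set $J=\{j:g_j\le M_1\}$ has at least $d/2$ elements on $B$, and it does not depend on $\theta$. Let $N=\#\{j\in J:t+\eta<v_j<t+2\eta\}$.

Given everything except $\theta$, the vector $u(r)$ is normal with covariance $\tau^2G^2$ and a mean of norm at most $C\sqrt d$. Lemma A2, with scale $\tau$, gives $\mathrm{pr}(B,\,N\le k)\le e^{-k}$, where $k=\lfloor cd\eta/\tau\rfloor$. Lemma A3, applied given everything except $w$, bounds the probability that $B$, (A2) and $N>k$ all hold by $e^{-ck}$. The total over the grid is at most $Cd^3e^{-cA\log d}$, with constants free of $A$. This tends to zero for large $A$. □

*Proof of Theorem 1.* Now take $G=X'X/n$ and $u=X'Y/\sqrt n$. With probability tending to one, $G$ is admissible and $\|u\|\le C\tau\sqrt d$. Let $z=\hat b_0$ be the scaled least squares estimator. By (A1), for all $t$,
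$$|\mathcal S_\lambda|\,t^2\le\|v(u,t)\|^2\le C\tau^2d,\qquad\|\hat b_t-z\|\le Ct\sqrt d . \tag{A3}$$
Hence $|\mathcal S_\lambda|\ge\alpha d$ implies $t\le M\tau$ for some $M=M(\alpha)$.

For any fixed $A$, put $t_1=A\tau\log(d)/d$ and $x=(t_1\tau)^{1/2}$. Given $X$ and the errors, the $z_j$ are independent with densities bounded by $1/\tau$. So $o_p(d)$ of them satisfy $|z_j|\le at_1+x$. For $t\le t_1$, (A3) shows that at most $Cdt_1/\tau=o(d)$ indices have $|\hat b_{tj}-z_j|>x$. Therefore
$$\sup_{t\le t_1}\#\{j:|\hat b_{tj}|\le at\}=o_p(d). \tag{A4}$$
With probability tending to one, every model on the path with size in $[\alpha d,(1-\alpha)d]$ thus has $t\in[t_1,M\tau]$. Lemma 1 completes the proof. □

*Proof of Lemma 2.* Keep the notation of the last proof. With all matrices restricted to $\mathcal S_\lambda$,
$$\mathrm{DF}_\lambda=\sum_{j\in\mathcal S_\lambda}\big[1-(\Sigma_\lambda)_{jj}\{(G+\Sigma_\lambda)^{-1}\}_{jj}\big].$$
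Each term lies in $[0,1]$ and equals 1 if $|\hat b_{tj}|>at$. We use only the resulting bounds $\#\{j:|\hat b_{tj}|>at\}\le\mathrm{DF}_\lambda\le|\mathcal S_\lambda|$, which also hold for $|\mathcal S_\lambda|$ itself.

Subtracting the value at zero from $n\log\mathrm{GCV}_\lambda$ or $n\,\mathrm{BIC}_\lambda$ gives, uniformly in $t$,
$$\Phi(t)=n\log\left\{1+\frac{(\hat b_t-z)'G(\hat b_t-z)}{\mathrm{SSE}_F}\right\}-\kappa\{1+o(1)\}(d-\mathrm{DF}_\lambda).$$
Here $\mathrm{SSE}_F/n\to1$ in probability and $\kappa d=o(n)$. The remaining statements hold with probability tending to one.

Let $\hat t=\sqrt n\hat\lambda$. From $\Phi(\hat t)\le0$ we get $\sum_{j\notin\mathcal S_{\hat\lambda}}z_j^2\le C\kappa d$. If $|\mathcal S_{\hat\lambda}|<d/2$, more than $d/4$ indices would have $z_j^2\le4C\kappa$. For large $K$, these conditionally independent events each have probability at most $1/8$. Hence $|\mathcal S_{\hat\lambda}|\ge d/2$, and $\hat t\le M\tau$ by (A3).

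Next put $t_0=c_0\kappa/\tau\le\tau$, with $c_0$ small. Given $X$ and the errors, apply Lemma A2 with scale $\tau$, $J=\{1,\dots,d\}$ and $\mathcal I=(-t_0,t_0)$. Since $t_0/\tau=c_0/K$ is fixed, at least $cdt_0/\tau$ coordinates of $\hat b_{t_0}$ vanish. With (A3), this gives
$$\Phi(t_0)\le Cdt_0^2-c\kappa dt_0/\tau=(Cc_0^2-cc_0)\kappa d/K,$$
a fixed negative multiple of $\kappa d$ when $c_0$ is small. By (A4), $\inf_{t\le t_1}\Phi(t)\ge-o_p(\kappa d)$. Hence $\hat t>t_1$. □

*Proof of Lemma 3.* Let $D_j=\min_{S\not\ni j}Q(S)-\min_{S\ni j}Q(S)$, and fix all coordinates of $u$ except $u_j$. The first minimum does not involve $u_j$, so $D_j$ is convex in $u_j$. Where it is differentiable, its derivative is $2b_{Sj}$, where $S$ attains the second minimum and $b_S=G_{SS}^{-1}u_S$. Moreover,
$$D_j\le Q(S\setminus\{j\})-Q(S)=b_{Sj}^2/(G_{SS}^{-1})_{jj}-\kappa .$$
So the derivative has absolute value at least $c\sqrt\kappa$ wherever $D_j\ge-\kappa/2$. A convex function has at most two intervals of monotonicity, and the conditional density of $u_j$ is bounded. Therefore $\mathrm{pr}(|D_j|\le x)\le Cx/\sqrt\kappa$ for $x\le\kappa/2$.

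Suppose that a set $S$ as in the lemma has $H\le|S\triangle S^*|<2H$, where $H\le d$ is a power of two. Then $|D_j|\le2\rho H$ for every $j\in S\triangle S^*$, and hence for at least $H$ indices. By Markov's inequality this has probability at most $Cd\rho/\sqrt\kappa$. Sum over the at most $1+\log_2d$ values of $H$. □

*Proof of Theorem 3.* We may assume that $d\delta\ell^2$ is below a small constant, since the result is otherwise trivial. In particular, $n$ is large and $d\ell^2\le\sqrt n$. We discard events of total probability $O(1/n)$.

Let $(X_0,Y_0)$ and $(X_1,Y_1)$ be the retained and deleted data. Put $G=X_0'X_0/n$, $u=X_0'Y_0/\sqrt n$, $z=G^{-1}u$ and $\|b\|_G^2=b'Gb$. Let
$$\kappa=\mathrm{SSE}_F^-\log(n-m)/(n-m),$$
where the superscript refers to the retained data. Then $\ell/3\le\kappa\le2\ell$, and $u\sim N(G\theta,G)$ given $X_0$ and $\kappa$. Define $Q$ and $S^*$ as in Lemma 3. Extend $b_S=G_{SS}^{-1}u_S$ by zeros, and write $b^*=b_{S^*}$. Up to a constant, $Q(S)=\|b_S-z\|_G^2+\kappa|S|$.

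Put $\Delta_S=Q(S)-Q(S^*)$ and $h_S=|S\triangle S^*|$. We show that
$$\Delta_S\le C\delta\ell^{3/2}h_S\qquad\text{for }S=\hat S\text{ and }S=\hat S^-. \tag{A5}$$
Lemma 3, with $\rho=C\delta\ell^{3/2}$, then gives $\hat S=S^*=\hat S^-$ outside an event of probability $Cd\delta\ell^2$.

*Step 1: Linearisation.* By concavity of the logarithm, $\hat S$ also minimises $\mathrm{SSE}_S+\kappa_1|S|$, where $\kappa_1=\mathrm{SSE}_{\hat S}\,\ell/n$. Likewise $\hat S^-$ minimises $\mathrm{SSE}^-_S+\kappa_0|S|$ for the analogous $\kappa_0$. Comparison with the full model gives $\mathrm{SSE}_F\le\mathrm{SSE}_{\hat S}\le\mathrm{SSE}_Fe^{d\ell/n}$, and similarly for $\hat S^-$. Since $\mathrm{SSE}_F-\mathrm{SSE}_F^-\sim\chi^2_m$,
$$|\kappa_0-\kappa|+|\kappa_1-\kappa|\le C\ell(d\ell+m)/n\le C\delta\ell .$$
This proves (A5) for $\hat S^-$.

*Step 2: Two deterministic inequalities.* For any $S$, put $U=S\cup S^*$. Pythagoras' theorem and $Q(U)\ge Q(S^*)$ give $\|b^*-b_U\|_G^2\le\kappa h_S$ and $\|b_S-b_U\|_G^2\le\Delta_S+\kappa h_S$. Hence
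$$\|b_S-b^*\|^2\le C(\Delta_S+\ell h_S). \tag{A6}$$

Now let $S=\hat S$, and let $\hat b$ be its scaled full-data least squares estimator. Put $r=Y_1-X_1b^*/\sqrt n$ and $\zeta=X_1'r/\sqrt n$. We have
$$\|Y_1-X_1\hat b/\sqrt n\|^2\ge\|r\|^2-2\zeta'(\hat b-b^*),\qquad\|\hat b-z\|_G^2=\|b_S-z\|_G^2+\|\hat b-b_S\|_G^2 .$$
Comparing $\hat b$ with $b^*$ in the linearised full-data criterion, and using $2\zeta'x-\|x\|_G^2\le C\|\zeta\|^2$, we find
$$\Delta_S\le2\zeta'(b_S-b^*)+C\|\zeta\|^2+C\delta\ell h_S. \tag{A7}$$

*Step 3: The deleted observations.* Condition on the retained data. Since $\|b^*-z\|_G^2\le\kappa d$, the vector $\phi=(\theta-b^*)/\sqrt n$ has norm at most $C(d\ell/n)^{1/2}$. The deleted residuals are $r_i=\epsilon_i+x_i'\phi$. Regressing $x_i$ on $r_i$ gives
$$\zeta=\frac{\|r\|^2\,\Sigma\phi}{\sqrt n\,(1+\phi'\Sigma\phi)}+\frac{\|r\|}{\sqrt n}\,\xi,$$
where $\xi$ is centred normal with covariance at most $\Sigma$. As $\|r\|^2\le Cm\ell$, the first term has norm at most $C\delta$. Also $\|\zeta\|^2\le C\delta^2\ell(d+\ell)\le C\delta$.

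At most $d^h$ sets have $h_S=h$, so a union bound gives $|\xi'(b_S-b^*)|\le C(h_S\ell)^{1/2}\|b_S-b^*\|$ for all $S$. Substituting in (A7) and using (A6), we obtain for $S=\hat S$
$$\Delta_S\le C\delta\ell\{h_S(\Delta_S+\ell h_S)\}^{1/2}+C\delta\ell h_S .$$
This implies (A5). □

*Proof of Lemma 4.* We use the thinning construction of Matérn (1986). Distances are sizes of symmetric differences, and a ball of radius $h-1$ contains at most $d^h$ subsets. Mark each subset independently with probability $d^{-h}/2$. Keep a marked subset if no other marked subset is at distance less than $h$. Each subset is kept with probability at least $d^{-h}/4$.

A subcube of dimension $k_h$ contains at least $2^{k_h}d^{-2h}\ge d^{3h}$ subsets at mutual distances of at least $2h$, and these are kept independently. The probability that none is kept is at most $\exp(-d^2/4)$. There are at most $3^d$ subcubes, and $3^d\exp(-d^2/4)<1$ because $d\ge k_h\ge5$. □

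*Proof of Lemma 5.* Put $\psi_j=L(|z_j|-L)$, $T=\{j:\psi_j>0\}$ and $P=\{j:|\psi_j|\le1\}$. Up to a term free of $S$,
$$W_S(z)=\Lambda h(S)-\sum_{j\in S\triangle T}|\sinh\psi_j| .$$

*Step 1: Properties of a maximiser $S$.* Comparison with $T$ gives
$$\sum_{j\in S\triangle T}|\sinh\psi_j|\le\Lambda h(S)\le16d. \tag{A8}$$
For $K_1\ge4$, it follows that
$$L/2<|z_j|<3L/2\qquad(j\in S\triangle T). \tag{A9}$$

We claim that $|P|<k_{4h(S)}$, and we note that $k_{4h(S)}\le1.5\Lambda h(S)$. Otherwise Lemma 4 provides a set $S^*$ with $h(S^*)\ge4h(S)$ that differs from $T$ in at most $k_{4h(S)}$ indices, all in $P$. Its score is at least $(4-1.5\sinh1)\Lambda h(S)>\Lambda h(S)$, a contradiction. Writing $P_S=P\cup(S\triangle T)$ and using (A8), we conclude that
$$\sum_{j\in P_S}\cosh\psi_j\le(1.5\cosh1+\coth1)\Lambda h(S)\le4\Lambda h(S). \tag{A10}$$

*Step 2: Ties.* Assign to each $z\in\Gamma$ its first pair of maximisers $S\ne S^*$ in a fixed order, and put $N^2=\sum_{j\in S\triangle S^*}\cosh^2\psi_j$. If $h(S)=h(S^*)$, then $|S\triangle S^*|\ge h(S)$. If not, the tie implies $\sum_{j\in S\triangle S^*}\cosh\psi_j\ge\Lambda|h(S)-h(S^*)|$. Since the values of $h(\cdot)$ are powers of two, in both cases
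$$N^2\ge\tfrac12\max\{h(S),h(S^*)\}. \tag{A11}$$

By (A9), $W_S-W_{S^*}$ is smooth near $z$. Its zero set is locally a hypersurface whose unit normal $\nu$ has $|\nu_j|=\cosh(\psi_j)/N$ for $j\in S\triangle S^*$, and $\nu_j=0$ otherwise. In particular, $\Gamma$ has Lebesgue measure zero. Let $\Gamma_j$ be the part of $\Gamma$ on which $j\in S\triangle S^*$. Since $\sum_j\nu_j^2=1$, projecting $\Gamma_j$ along the $j$th axis gives
$$\int_\Gamma q\,d\mathcal A=\sum_j\int_{\Gamma_j}|\nu_j|\frac{\cosh\psi_j}{N}\,q\,d\mathcal A=\sum_j\int\sum_{z_j:\,z\in\Gamma_j}\frac{\cosh\psi_j}{N}\,q(z)\,dz_{-j}. \tag{A12}$$

*Step 3: Comparison with a volume integral.* Fix $j$ and $z_{-j}$. The best sets containing $j$, and the best sets omitting $j$, do not depend on $z_j$. They tie at only one value $\psi^*$ of $\psi_j$, so the inner sum in (A12) has at most two terms. Consider one of them, at $z_j^*$.

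If $\psi^*\ge0$, let $\mathcal I$ be the interval adjacent to $z_j^*$ on which $\psi_j\in(\psi^*-1,\psi^*)$. There the member of the pair that omits $j$ is a maximiser. If $\psi^*<0$, use $\psi_j\in(\psi^*,\psi^*+1)$, where the member that contains $j$ is a maximiser. These intervals have length $1/L$, and those belonging to the two terms are disjoint by (A9).

In either case, for $z_j\in\mathcal I$ and $z\notin\Gamma$, we have $j\in P_{f(z)}$. By (A11), the value of $\cosh(\psi^*)/N$ at the tie is at most $C\cosh(\psi_j)/h\{f(z)\}^{1/2}$. It is also at most 1.

Let $q_j$ be the conditional density of $z_j$. According as $z_j^*$ is or is not within $L$ of the conditional mean, $q_j(z_j^*)$ is at most $CL\int_{\mathcal I}q_j$ or $Ce^{-cL^2}$. Hence (A12) is bounded by
$$CL\,E\Big[h\{f(z)\}^{-1/2}\sum_{j\in P_{f(z)}}\cosh\psi_j\Big]+Cde^{-cL^2}.$$
By (A10) and $\Lambda h(S)\le16d$, this is at most $CL(\Lambda d)^{1/2}+C\le C\sqrt d\,\ell$ for large $K_1$. □

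*Proof of Theorem 4.* With probability $1-O(1/n)$, in both samples $\tilde\sigma/\sigma\in[1/2,6]$ and $\max_j\sqrt n|\hat\beta_j-\beta_j|/\sigma\le L/4$. Then $z=\sqrt n\hat\beta/\tilde\sigma$ has $|z_j|\le L/2$ if $\beta_j=0$, and $|z_j|\ge3L/2$ if $|\beta_j|\ge10L\sigma/\sqrt n$. The first assertion follows from (A9). For the second, we may assume that $\sqrt d\,\delta\ell$ is small.

*Step 1: The scale.* The ratio $\mathrm{SSE}_F^-/\mathrm{SSE}_F$ has a beta distribution and is independent of $\mathrm{SSE}_F$. Thus $(\hat\sigma^-/\hat\sigma)^2$ is independent of $\hat\sigma$, with mean 1 and variance at most $Cm/n^2$. The density of $\log\hat\sigma$ is unimodal and bounded by $C\sqrt n$, so $\log\hat\sigma$ lies within $x$ of an integer with probability at most $C\sqrt n\,x$. Therefore $\mathrm{pr}(\tilde\sigma^-\ne\tilde\sigma)\le C\delta$.

*Step 2: The displacement.* Put $G=X'X/n$ and write
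$$G^{1/2}\sqrt n(\hat\beta^--\hat\beta)/\sigma=\varrho\,\omega,\qquad\|\omega\|=1 .$$
This vector and the two residual sums of squares are functions of $X$ and the full-model residuals. Given $G$, they are therefore independent of $\hat\beta$. For orthogonal $O$, replacing $X$ by $XG^{-1/2}OG^{1/2}$ with the errors held fixed preserves the law of $X$ given $G$. It also preserves $\varrho$ and both sums of squares, and it replaces $\omega$ by $O'\omega$. So $\omega$ is uniform on the sphere given these quantities. Finally,
$$E(\varrho^2)=E\,\mathrm{tr}\{X_1'X_1(X_0'X_0)^{-1}\}=\frac{md}{n-m-d-1}\le Cd\delta^2 .$$

*Step 3: Crossing $\Gamma$.* Condition on $G$, $\varrho$ and both sums of squares. Outside an event of probability $C(\delta+d\delta^2+1/n)$, we have $\tilde\sigma^-=\tilde\sigma$ and $\varrho\le1/2$, and $V=G^{-1}\sigma^2/\tilde\sigma^2$ has eigenvalues in $[c,C]$. Then $z$ has a $N(\mu,V)$ density $q$, and the deletion adds to it the independent vector $\Delta=\varrho V^{1/2}\omega$.

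If $f(z+\Delta)\ne f(z)$, the segment joining these points meets $\Gamma$. By the area formula, given $\omega$ this has probability at most
$$\int_0^1\!\!\int_\Gamma|\nu'\Delta|\,q(x-s\Delta)\,d\mathcal A(x)\,ds .$$
With $g=V^{-1/2}(x-\mu)$, we have $q(x-s\Delta)\le q(x)\exp(s\varrho\,\omega'g)$. Moreover, $E(\nu'\Delta)^2\le C\varrho^2/d$ and $E\exp(2s\varrho\,\omega'g)\le\exp(2\varrho^2\|g\|^2/d)$. By the Cauchy–Schwarz inequality, the average of the integrand over $\omega$ is at most
$$C\varrho\,d^{-1/2}q(x)\exp\{\|g\|^2/(4d)\}\le2C\varrho\,d^{-1/2}\tilde q(x),$$
where $\tilde q$ is the normal density with mean $\mu$ and covariance $V/\{1-1/(2d)\}$. Lemma 5 bounds the conditional probability of a change by $C\varrho\ell$. Since $E(\varrho)\le C\sqrt d\,\delta$, the proof is complete. □

*Proof of Theorem 5.* Let $\phi\in\{0,1\}^d$ be the indicator vector of $\hat S$. The score for $\theta$ is $\xi=X'\epsilon/\sqrt n$, so
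$$E_\theta(\phi'\xi)=\sum_j\frac{\partial}{\partial\theta_j}\mathrm{pr}_\theta(j\in\hat S).$$
By reliability, the average of this expression over $\theta\in[0,R]^d$ is at least $d/(2R)$. Fix a $\theta$ at which it is at least $d/(2R)$, and let $\pi$ be the instability there.

Take $k=\lfloor n/m\rfloor$ disjoint blocks of $m$ observations. Let $\xi_i$ be the contribution of block $i$ to $\xi$, and let $\phi^{(i)}$ indicate the model selected without that block. Put $I=\{i:\phi^{(i)}\ne\phi\}$, so that $E|I|=k\pi$. All observations contribute equally to $E(\phi'\xi)$, the blocks contain at least half of them, and $\phi^{(i)}$ is independent of $\xi_i$. Hence
$$\frac d{4R}\le E\sum_{i\in I}(\phi-\phi^{(i)})'\xi_i. \tag{A13}$$

Outside an event of probability $O(n^{-6})$, the errors in every block have squared norm at most $Cm\ell$. Given the errors, the $\xi_i$ are then independent centred normal vectors with covariances at most $C\delta^2\ell\,\Sigma$. Union bounds show that, outside a further event of probability $O(n^{-6})$,
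$$|\xi_i'\phi^{(i)}|\le C\sqrt d\,\delta\ell\quad\text{for all }i,\qquad\Big\|\sum_{i\in J}\xi_i\Big\|^2\le C\delta^2\ell\,|J|(d+|J|\ell)\quad\text{for all }J\subset\{1,\dots,k\}.$$
By the Cauchy–Schwarz inequality, the exceptional events contribute at most $Cdn^{-5/2}$ to (A13). Using $\|\phi\|\le\sqrt d$, Jensen's inequality and $k\delta^2\le1$, we obtain
$$\frac1{4R}\le C\left\{(\ell\pi)^{1/2}+\frac{\ell\pi}{\delta\sqrt d}+n^{-5/2}\right\}.$$
For large $n$ the last term is negligible, so one of the first two is at least $c/R$. □
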